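\documentclass[12pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem*{cited}{Large-sample theorem}

\newcommand{\B}{\mathsf{B}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Pj}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}

\title{Task Bundling with Finitely Many Competence Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A buyer spreads an expert's workload over projects, fills the remaining tasks from an outside provider, and sees one verdict per project. Task outcomes are independent given competence. Korotkova and Lukyanov showed that with two competence levels one bundled project Blackwell dominates separate projects up to a cutoff in outside reliability, and that a third level destroys this ranking. We show that in long trials their cutoff, evaluated at the two lowest levels, governs every finite set of levels. At any positive reliability below it, one assignment that bundles all but boundedly many tasks strictly dominates every assignment of the same workload with sufficiently many unbundled projects. Both bounds are independent of the workload. Above the cutoff, with an imperfect provider, separate projects are incomparable with every other assignment of the same workload. With three or more levels this also holds at the cutoff, and bundling everything never dominates another assignment. With two levels we also find the exact range of reliability in which concentrating the expert's tasks always weakly improves information, however short the trial.
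\end{abstract}

\section{Introduction}\label{sec:intro}

A contractor runs one of three routines, which convert a record correctly with probability $0.7$, $0.8$ or $0.9$. A buyer can have her convert three test records. Each test order holds two records and passes only if both are right. Any empty place is filled by an outside provider with accuracy $0.4$. Should the buyer give the contractor one record in each of three orders, or put two of her records together?

\citet{KL2026} compare one bundled project of $n$ tasks with $n$ separate projects. With two possible accuracies, the bundle is more informative for every decision exactly when outside reliability is at most a cutoff. With three, neither trial dominates at any positive, imperfect reliability. This suggests that our buyer's choice must depend on the decision she faces. In fact it does not. One bundled order and one separate order reproduce the three separate orders exactly, under all three routines.

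Our main result shows how far this extends. We allow any finite set of accuracies, any workload, and any division of that workload among projects of $n$ tasks. Evaluate the two-level cutoff at the two lowest accuracies. At a positive reliability below it, the buyer can set aside a fixed reserve of unbundled projects and bundle the remaining work. This single design strictly dominates every assignment of the same workload that has enough unbundled projects. Neither the reserve nor the meaning of ``enough'' depends on the workload. The cutoff is sharp. Above it, no other assignment dominates separate projects at any workload, and with three or more accuracies the same is true at the cutoff itself.

Why keep a reserve? A run of successes broken by one separate failure carries information that no mixture of bundled reports can match at three accuracies. Longer trials do not remove this obstacle. It is, however, confined to reports with few failures, and a bounded number of unbundled projects can supply those. Dominance throughout the paper is exact, with no approximation error. The proof gives no numerical bound on the reserve or on the length of trial required.

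With two accuracies no reserve is needed, and we can also treat short trials. Moving the expert's tasks from projects where she does little to projects where she does more always weakly improves information if and only if the provider's accuracy is at most a second cutoff. That cutoff exceeds the average of the expert's two accuracies. Below it the buyer cannot beat bundling even by choosing each project after seeing the earlier verdicts.

\section{Related literature}\label{sec:literature}

The model, the per-task description of the provider and the formula for the cutoff come from \citet{KL2026}. We also borrow their arguments for ruling out a garbling: comparing the frequency of the best report, comparing the likelihood ratio of the worst report, and using curvature at three accuracies. Their proof of dominance relies on the bundle having only two reports, as in the criterion of \citet{Wu2023}. Our dominating trials have many reports with affinely dependent posteriors, so that criterion is unavailable. Earlier economic work on related questions includes \citet{Meyer1994}, on team composition and learning about ability, and \citet{DanaSpier2018}, on bundling and the attribution of bad outcomes.

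\citet{MPST2021} characterize dominance in large samples by R\'enyi divergences when there are two states and the extreme likelihood ratios of the experiments differ. \citet{FFHT2024} give a sufficient condition for finitely many states, which requires a whole family of divergences to be strictly ordered. We use their theorem and their algebra of unnormalized experiments. The theorem does not apply directly to assignments, because any two with the same workload have the same most favorable posterior, and so some of the divergences tie. The extensions of \citet{VTH2024} and \citet{Haapasalo2026} also assume strict inequalities for exact dominance, and \citet{Balsubramani2026} shows that ties can defeat it. We remove the tied report, apply the theorem to what remains, and then restore that report with the help of the reserve. The reserve acts as what this literature calls a catalyst. Here it consists of ordinary projects and counts toward the workload.

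Our two-level result resembles the theorem of \citet{MarshallProschan1965} that unequal weights make a sum of exchangeable variables more dispersed. In our setting a change of weights also changes the distribution of each verdict, and the conclusion holds only up to a cutoff.

\section{Assignments and their reports}\label{sec:model}

Every project has $n\geq2$ tasks and passes when all of them are done correctly. The expert's accuracy $q$ is fixed and belongs to
\[
Q=\{q_1,\ldots,q_d\},\qquad 0<q_1<\cdots<q_d<1,\qquad d\geq2.
\]
Each outside task is correct with known probability $r\in(0,1]$, and all task outcomes are independent given $q$. We write $p=r^{n-1}$ for the reliability of $n-1$ outside tasks, and put $c=r^n$.

The \emph{share} of a project is the number $a\in\{1,\ldots,n\}$ of its tasks done by the expert. The project $\Pj_a$ is \emph{bundled} if $a=n$ and \emph{unbundled} otherwise. Its success probability, failure probability and odds of failure are
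\[
\pi_a(q)=r^{n-a}q^a=c\,(q/r)^a,\qquad f_a=1-\pi_a,\qquad z_a=f_a/\pi_a .
\]
An \emph{assignment} is an unordered list of shares $(a_1,\ldots,a_N)$, and its \emph{workload} is $W=\sum_j a_j$. The buyer sees which projects pass. The report that exactly the projects in a set $T$ failed has probability
\begin{equation}\label{eq:report}
c^N(q/r)^W\prod_{j\in T}z_{a_j}(q).
\end{equation}

Two assignments get names. The \emph{separate assignment} $\F_W$ has $W$ projects of share one. For $J\geq0$ and $W\geq Jn(n-1)/2$, the assignment $\B_{W,J}$ has a \emph{reserve} of $J$ projects of each share $1,\ldots,n-1$. It uses the rest of the workload for as many bundled projects as possible, and puts any remainder in one further project. The fixed-workload comparison of \citet{KL2026} is between $\B_{n,0}$ and $\F_n$.

We write $A\succeq A'$, and say that $A$ \emph{dominates} $A'$, if a randomized rule that does not depend on $q$ turns the report of $A$ into a report distributed as that of $A'$ for every $q\in Q$. Such a rule is a \emph{garbling}. By \citet{Blackwell1953}, one exists exactly when $A$ is at least as valuable for every prior and every decision. Dominance is strict if $A'\not\succeq A$.

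\section{How much of the workload should be bundled?}\label{sec:ranking}

\subsection{Three accuracies and three tasks}\label{sec:example}

Take $n=2$, $Q=\{0.7,0.8,0.9\}$ and $p=0.4$, as in the introduction. The number $K$ of passes is sufficient for $\F_3$. Table~\ref{tab:garbling} generates $K$ from one bundled and one separate verdict.

\begin{table}[htbp]
\centering
\caption{Reproducing three separate projects from two projects}
\label{tab:garbling}
\small
\begin{tabular}{@{}llcccc@{}}
\toprule
Bundled verdict & Separate verdict & $K=0$ & $K=1$ & $K=2$ & $K=3$\\
\midrule
Pass & Pass & $0.5055$ & $0.3345$ & $0$ & $0.16$\\
Pass & Fail & $0.028$ & $0.492$ & $0.48$ & $0$\\
Fail & Pass & $0.1355$ & $0.8645$ & $0$ & $0$\\
Fail & Fail & $0.748$ & $0.252$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

The rule gives $K=3$ and $K=2$ their binomial probabilities at every $q$. It gives $K=1$ the probability
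\[
3pq(1-pq)^2+\tfrac12(0.7-q)(0.8-q)(0.9-q),
\]
which is correct on $Q$. Hence $K=0$ has the right probability as well. A bundle alone cannot replace two separate projects here, but it can once a third separate project is present.

\subsection{The cutoff for a finite set of accuracies}\label{sec:cutoff}

Define
\begin{equation}\label{eq:cutoff}
s=\left(\frac{1-q_2^n}{1-q_1^n}\right)^{1/n},
\qquad
\widehat p=\frac{1-s}{q_2-q_1s}\in(0,1).
\end{equation}
This is the cutoff of \citet{KL2026} for the pair $\{q_1,q_2\}$.

\begin{proposition}\label{prop:main}
Fix $n\geq2$ and a finite set $Q\subset(0,1)$ of $d\geq2$ accuracies.
\begin{enumerate}
\item[(i)] If $0<p<\widehat p$, there are integers $J$ and $M$, depending only on $Q$, $n$ and $p$, with the following property. For every $W$, every assignment of workload $W$ with at least $M$ unbundled projects is strictly dominated by $\B_{W,J}$. For $d=2$ one can take $J=0$.
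\item[(ii)] If $\widehat p<p<1$, or if $p=\widehat p$ and $d\geq3$, then for every $W$ the separate assignment $\F_W$ is incomparable with every other assignment of workload $W$.
\item[(iii)] If $p=1$, then $\F_W$ dominates every assignment of workload $W$.
\end{enumerate}
\end{proposition}

In the omitted case, $d=2$ and $p=\widehat p$, \citet{KL2026} show that $\B_{n,0}\succeq\F_n$.

To see where the cutoff comes from, measure the evidence for $q_1$ against $q_2$ that a failure provides, per expert task:
\begin{equation}\label{eq:nu}
\nu(a)=\frac1a\log\frac{f_a(q_1)}{f_a(q_2)}
=\int_{q_1}^{q_2}\frac{\pi_a(q)}{1-\pi_a(q)}\,\frac{dq}{q}.
\end{equation}
This function is strictly convex in $a$, so it is largest at $a=1$ or at $a=n$. The two ends are equal at $\widehat p$. Above the cutoff, a run of separate failures is therefore worse news than any other assignment can deliver. Below it, bundled failures are the most telling, and we show that this is then true for every pair of accuracies.

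The substance of part (i) is that this comparison of worst reports suffices to reproduce all reports, by one rule that works at all accuracies. The proof plots the log odds of a bundled failure against those of an unbundled failure. Below the cutoff the $d$ points form a concave polygon. Its shape yields the inequalities needed for a large-sample comparison once the common best report has been removed. The same shape shows that a long enough run of unbundled failures has the likelihoods of a mixture of runs of bundled failures. The reserve covers the shorter runs.

\begin{corollary}\label{cor:choice}
If $0<p<\widehat p$, then for every workload, prior and decision problem, some assignment with fewer than $M$ unbundled projects maximizes the value of the report among assignments of that workload. If $d\geq3$ and $0<p<1$, there is a $W$ for which another assignment of workload $W$ dominates $\F_W$ if and only if $p<\widehat p$. In that case every sufficiently large $W$ has this property.
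\end{corollary}

\subsection{Why some tasks must stay unbundled}\label{sec:reserve}

With three or more accuracies, part (i) needs both a reserve and a minimum length.

\begin{observation}\label{obs:reserve}
Let $d\geq3$ and $0<p<1$. If $A\succeq A'$ and the workloads are equal, the smallest share in $A$ is at most the smallest share in $A'$. In particular, a fully bundled assignment dominates no other assignment of its workload. If an assignment $A\neq\F_W$ of workload $W$ dominates $\F_W$, then $W\geq d$.
\end{observation}

\begin{proof}
Let $b$ be the smallest share in $A'$, and suppose all shares in $A$ exceed $b$. Consider the report of $A'$ in which only one project, of share $b$, fails. By \eqref{eq:report}, a garbling expresses $z_b$ on $Q$ as a nonnegative combination of a constant and products of the $z_a$ with $a>b$. As $q$ ranges over $[q_1,q_d]$,
\[
z_a=c^{a/b-1}(1+z_b)^{a/b}-1
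\]
is a positive, increasing, strictly convex function of $z_b$. So is every nonempty product of such functions. The combination is thus constant or strictly convex in $z_b$, and cannot equal $z_b$ at three points.

If $W<d$, the equations for a garbling from $A$ to $\F_W$ equate polynomials of degree at most $W$ at more than $W$ points. They then hold at every $q$. Replace $Q$ by two accuracies below $r$. For that pair \eqref{eq:nu} gives $\nu(a)<\nu(1)$ for all $a>1$. The worst report of $\F_W$ is then more extreme than any report of $A$, contrary to Lemma~\ref{lem:extremes}.
\end{proof}

Thus $J\geq1$ and $M\geq d$ whenever $d\geq3$. The trial in Table~\ref{tab:garbling} is as short as three accuracies allow.

\section{Short trials with two competence levels}\label{sec:short}

Now let $d=2$, and write $\ell=q_1$ and $h=q_2$. Say that $A$ is \emph{more concentrated} than $A'$ if their workloads are equal and, for every $k$, the $k$ largest shares of $A$ sum to at least as much as those of $A'$. The shorter list is padded with zeros. This is the majorization order, and $\B_{W,0}$ is its greatest element. A \emph{sequential plan} of workload $W$ picks each share after observing the earlier verdicts, with shares totaling $W$ along every history.

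\begin{proposition}\label{prop:short}
Let $d=2$ and $n\geq2$. The equation
\begin{equation}\label{eq:rstar}
\frac{(h-r)^2}{1-r^{n-2}h^2}=\frac{(r-\ell)^2}{1-r^{n-2}\ell^2}
\end{equation}
has a unique root $r^*$ in $(\ell,h)$, and $r^*>(h+\ell)/2$. For $0<r<1$ the following are equivalent.
\begin{enumerate}
\item[(a)] $r\leq r^*$.
\item[(b)] $A\succeq A'$ whenever $A$ is more concentrated than $A'$.
\item[(c)] For every $W$, the assignment $\B_{W,0}$ dominates every sequential plan of workload $W$.
\end{enumerate}
\end{proposition}

Moving a task between two projects leaves the probability of a double success unchanged. When the shares become less equal, the two reports with a single failure move apart, which helps the buyer. The only possible loss comes from the double failure. That loss is hardest to avoid when two projects of share one are merged, and \eqref{eq:rstar} is the boundary for that merger.

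For $n=2$ we have $r^*=\widehat p$, so the original cutoff already makes bundling best among all sequential plans at every workload. For $n\geq3$, strict convexity of $\nu$ gives $r^*<\widehat p^{\,1/(n-1)}$. Between these two values $\B_{2,0}$ fails to dominate $\F_2$, although $\B_{W,0}$ dominates every assignment of workload $W$ with enough unbundled projects.

\section{Conclusion}\label{sec:conclusion}

Additional competence levels change the form of a dominating trial. The buyer needs enough tasks, and she must leave some of them unbundled. For any finite set of levels, the cutoff below which she can improve on separate projects for every decision is set by the two lowest. At a positive reliability below that cutoff, the number of tasks she needs from the provider stays bounded as the trial grows.

We have not determined the smallest $J$ and $M$. Nor have we ranked all assignments with few unbundled projects. Proposition~\ref{prop:short} identifies a best one only for two levels and $r\leq r^*$.

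\appendix
\section{Proofs}\label{app:proofs}

We identify a function on $Q$ with a vector in $\mathbb R^d$. Products and powers of vectors are taken coordinatewise, $\one$ is the vector of ones, and $e_i$ is the $i$th unit vector.

\begin{lemma}\label{lem:extremes}
Let $0<r<1$, and let $A=(a_1,\ldots,a_N)$ dominate $A'=(a'_1,\ldots,a'_{N'})$, where both have workload $W$. Then $N\leq N'$ and $\sum_j a_j\nu(a_j)\geq\sum_j a'_j\nu(a'_j)$. If the two sums are equal, $\prod_j f_{a_j}$ and $\prod_j f_{a'_j}$ are proportional on $Q$.
\end{lemma}

\begin{proof}
Consider likelihood ratios of $q_2$ to $q_1$. The ratio of a garbled report is an average of the ratios of the reports that produce it. In both assignments the largest ratio is $(q_2/q_1)^W$, attained only when all projects pass. That report of $A'$ must come entirely from that report of $A$, so \eqref{eq:report} gives $c^{N'}\leq c^N$. The smallest ratio in $A$ is $\exp[-\sum_ja_j\nu(a_j)]$, attained only when all projects fail, and likewise in $A'$. This gives the second inequality. Under equality, the all-failure report of $A'$ comes entirely from that of $A$.
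\end{proof}

\begin{lemma}\label{lem:nu}
The function $\nu$ is strictly convex on $[1,n]$, and $\nu(n)-\nu(1)$ has the sign of $\widehat p-p$. For $a<n$, the function $G_a=\log f_n-(n/a)\log f_a$ is strictly increasing on $(0,r)$ and strictly decreasing on $(r,1)$. If $0<p<\widehat p$, then $G_a(q_1)>\cdots>G_a(q_d)$ for every $a<n$.
\end{lemma}

\begin{proof}
We have $\pi_a/(1-\pi_a)=\sum_{k\geq1}c^k(q/r)^{ka}$, which is strictly convex in $a$ for $q\neq r$. Hence so is \eqref{eq:nu}. Next, $\nu(n)=-\log s$, while $\nu(1)=\log[(1-pq_1)/(1-pq_2)]$ increases strictly in $p$ and equals $-\log s$ at $\widehat p$. Also
\[
qG_a'(q)=n\left(\frac{\pi_a}{1-\pi_a}-\frac{\pi_n}{1-\pi_n}\right)
\]
has the sign of $r-q$. If $p<\widehat p$, convexity gives $\nu(a)<\nu(n)$, so $G_a(q_1)-G_a(q_2)=n[\nu(n)-\nu(a)]>0$. This forces $q_2>r$, and $G_a$ decreases strictly from $q_2$ onward.
\end{proof}

For the next steps we use unnormalized experiments, following \citet[Section 3]{FFHT2024}. A \emph{list} $X$ is a nonempty finite family of vectors with strictly positive coordinates. Its total is $|X|=\sum_{x\in X}x$, and it is an \emph{experiment} if $|X|=\one$. The list $[x]$ has the single member $x$. The sum $X+Y$ joins two lists, the product $XY$ consists of all products $xy$, and a positive scalar multiplies every member. We write $X\succeq Y$ if $y_m=\sum_jT_{jm}x_j$ for all $m$, where the garbling $T$ is a nonnegative matrix whose rows sum to one. This relation is transitive and is preserved by sums and products. It is unaffected by merging proportional members, or by multiplying all members of both lists by one positive vector. For assignments, a product means running both.

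A \emph{direction at $i$} is a vector $\beta=e_i-\gamma$, where $\gamma$ is a probability vector with $\gamma_i=0$. For $\alpha\in\mathbb R^d$ put $H_\alpha(X)=\sum_{x\in X}\exp(\alpha\cdot\log x)$. For an experiment $X$, a direction $\beta$ at $i$, and $t\in[-1+1/d,\infty]$, define
\[
D_{\beta,t}(X)=
\begin{cases}
t^{-1}\log H_{e_i+t\beta}(X),&t\neq0,\infty,\\[2pt]
\sum_{x\in X}x_i\,(\beta\cdot\log x),&t=0,\\[2pt]
\max_{x\in X}\beta\cdot\log x,&t=\infty.
\end{cases}
\]
This is the logarithm of the power mean of order $t$ of $\exp(\beta\cdot\log x)$ in state $i$. It is additive over products. For lists of a fixed length it is jointly continuous in $(\beta,t,X)$, and $(\beta,t)$ ranges over a compact set. For lists with $|U|=|V|$, write $U\gg V$ if, after both are divided by their common total, $D_{\beta,t}(U)>D_{\beta,t}(V)$ for all $(\beta,t)$.

\begin{cited}[{\citealp[Theorem 19]{FFHT2024}}]
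If $U$ and $V$ are experiments with $U\gg V$, then $U^k\succeq V^k$ for all sufficiently large $k$.
\end{cited}

In that paper the hypothesis is stated as strict inequalities for three families. Its multivariate R\'enyi divergence with parameter $\alpha$ is our $D_{\beta,t}$ with $\alpha=e_i+t\beta$ and $\alpha_i$ a largest coordinate. Its tropical divergences are the case $t=\infty$. Its Kullback--Leibler divergences are the case $t=0$ with $\gamma$ a unit vector.

\begin{lemma}\label{lem:tie}
Let $U,V,X,Y$ be lists with $|U|=|V|$, $|X|=|Y|$ and $U\gg V$. Suppose that $U$ contains a multiple of $\one$. Suppose also that the convex cone generated by the members of all the lists $U^kX$, $k\geq0$, spans $\mathbb R^d$ and contains every member of every $V^kY$, $k\geq0$. Then for all sufficiently large $L$,
\[
([\one]+U)^LX\succeq([\one]+V)^LY.
\]
\end{lemma}

\begin{proof}
Put $X_k=U^kX$ and $Y_k=V^kY$. We first find $k_0\geq1$ such that for every $k\geq k_0$ there is a garbling from $X_k$ to $Y_k$ with all entries positive. For this step we may normalize all four lists to be experiments.

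Let $\widetilde U$ be the experiment that reports the signal of $U$ with probability $1-\varepsilon$ and a uniformly random signal otherwise. By continuity and compactness, there are $\varepsilon,\delta>0$ with $D_{\beta,t}(\widetilde U)\geq D_{\beta,t}(V)+\delta$ for all $(\beta,t)$. Choose $k_1\geq1$ with $k_1\delta>\max_{\beta,t}D_{\beta,t}(Y)$. Then $\widetilde U^{k_1}\gg V^{k_1}Y$, and the large-sample theorem gives $k_2\geq1$ with
\[
\widetilde U^{k_1k_2}\succeq V^{k_1k_2}Y^{k_2}\succeq V^{k_1k_2}Y.
\]
It also gives $\widetilde U^k\succeq V^k$ for all large $k$. Multiplying, we get $\widetilde U^k\succeq Y_k$ for all large $k$. Starting from $X_k$, discard the signal of $X$, add the noise to each copy of $U$, and apply this garbling. The noise can lead from any signal to any other, and every member of $Y_k$ is nonzero, so all entries of the composite are positive.

The two lists in the lemma are equivalent to $\sum_k\binom LkX_k$ and $\sum_k\binom LkY_k$. Since $U$ contains a multiple of $\one$, the cones generated by the $X_k$ increase with $k$. Fix $K\geq k_0$ such that the cone of $X_K$ spans $\mathbb R^d$ and contains all members of $Y_0,\ldots,Y_{k_0-1}$. The terms with $k\geq k_0$ and $k\neq K$ can be compared one at a time. It remains to show that for large $L$,
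\begin{equation}\label{eq:absorb}
X_K+\sum_{k<k_0}\varepsilon_kX_k\succeq Y_K+\sum_{k<k_0}\varepsilon_kY_k,
\qquad \varepsilon_k=\binom Lk\Big/\binom LK .
\end{equation}
Each $\varepsilon_k$ tends to zero as $L\to\infty$.

Write $X_K=(x_j)$ and $Y_K=(y_m)$, and let $T$ be a positive garbling between them. By the choice of $K$, all members of $\sum_{k<k_0}\varepsilon_kY_k$ can be assembled from fractions of the $x_j$ that tend to zero. Do so, and merge all members of $\sum_{k<k_0}\varepsilon_kX_k$ into what is left of $x_1$. We are left with vectors $x'_j\to x_j$. Their total is $|Y_K|$, because $|X_k|=|Y_k|$ for every $k$. Hence the errors
\[
w_m=y_m-\sum_jT_{jm}x'_j
\]
tend to zero and sum to zero. Choose $I$ such that $(x_j)_{j\in I}$ is a basis of $\mathbb R^d$. For large $L$ so is $(x'_j)_{j\in I}$, and $w_m=\sum_{j\in I}\theta_{jm}x'_j$ with $\theta_{jm}\to0$ and $\sum_m\theta_{jm}=0$. Set $\theta_{jm}=0$ for $j\notin I$. For large $L$ the matrix $T+\theta$ is nonnegative, has unit row sums, and maps $(x'_j)$ exactly to $Y_K$. This proves \eqref{eq:absorb}.
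\end{proof}

We apply the lemma to $a$ bundled projects and $n$ projects of share $a<n$. Both have workload $an$. Divide both experiments by $\pi_a^n$. By \eqref{eq:report} they become $[\one]+U_a$ and $[\one]+V_a$, where
\begin{equation}\label{eq:UV}
U_a=(c^{a-n}-1)[\one]+c^{a-n}\sum_{k=1}^a\binom ak[z_n^k],
\qquad
V_a=\sum_{k=1}^n\binom nk[z_a^k].
\end{equation}
These lists have equal totals, and $c^{a-n}>1$ when $r<1$.

\begin{lemma}\label{lem:polygon}
Let $0<p<\widehat p$ and $a<n$. Then $U_a\gg V_a$. For all sufficiently large $j$, the vector $z_a^j$ is a nonnegative combination of finitely many of $\one,z_n,z_n^2,\ldots$. If $d=2$, this also holds for $j=1$.
\end{lemma}

\begin{proof}
\emph{The polygon.} Put $\tau=n/a>1$, $\xi=\log z_a$ and $\eta=\log z_n$, and call the points $(\xi_i,\eta_i)$ nodes. They satisfy $e^{\eta_i}=\Phi(\xi_i)$, where
\[
\Phi(u)=c^{\tau-1}(1+e^u)^\tau-1,\qquad u\in\mathbb R.
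\]
The vector $\eta-\tau\xi$ equals $G_a$ plus a constant. By Lemma~\ref{lem:nu} it decreases strictly along $Q$, and so does $\xi$. The line $\Lambda(u)=\sigma u+b$ through any two nodes therefore has slope $\sigma>\tau$. For $g=\Phi-e^\Lambda$,
\[
e^{-\sigma u}g'(u)=\tau c^{\tau-1}(1+e^{-u})^{\tau-1}e^{(\tau-\sigma)u}-\sigma e^b
\]
is strictly decreasing. Since $g$ vanishes at the two nodes, we conclude that
\begin{equation}\label{eq:chord}
\text{$g>0$ between the two nodes, $g<0$ outside, and $g'\neq0$ at both.}
\end{equation}
In particular, any node between two others lies strictly above their chord. The piecewise linear function $\psi$ through the nodes is thus concave, with distinct slopes that all exceed $\tau$. Each node $i$ consequently has a slope $\sigma_i>0$ with
\begin{equation}\label{eq:support}
\eta_l-\eta_i<\sigma_i(\xi_l-\xi_i)\qquad\text{for all }l\neq i.
\end{equation}
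By \eqref{eq:chord} we also have $e^\psi\leq\Phi$ on the domain of $\psi$, with equality only at the nodes.

\emph{Finite orders.} Fix a direction $\beta=e_i-\gamma$. Put $\alpha=e_i+t\beta$ and
\[
E(t)=e^{\alpha\cdot\eta}-\Phi(\alpha\cdot\xi),
\]
so that $E(0)=0$. We claim that $E(t)$ has the sign of $t$ for $t>-1$, and that $E'(0)>0$.

For $-1<t<0$, the vector $\alpha$ is a probability vector with at least two positive entries. Concavity gives $e^{\alpha\cdot\eta}\leq e^{\psi(\alpha\cdot\xi)}\leq\Phi(\alpha\cdot\xi)$. If $\alpha\cdot\xi$ is the abscissa of a node, the first inequality is strict by \eqref{eq:support} at that node. Otherwise the second is strict. So $E(t)<0$.

Now let $t\geq0$. If $\beta\cdot\xi=0$, averaging \eqref{eq:support} with weights $\gamma$ gives $\beta\cdot\eta>0$. Then $E(t)=e^{\eta_i}(e^{t\beta\cdot\eta}-1)$ and the claim follows. If $\beta\cdot\xi>0$, node $i$ has a neighbor on its left, and if $\beta\cdot\xi<0$ it has one on its right. Let $\Lambda$ be the line through node $i$ and that neighbor, with slope $\sigma$ and associated function $g$. All nodes lie on or below $\Lambda$, so $\beta\cdot\eta\geq\sigma\,\beta\cdot\xi$. Hence
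\[
E(t)\geq-g(\xi_i+t\,\beta\cdot\xi),
\]
with equality at $t=0$. As $t$ increases, the argument of $g$ moves away from the neighbor. By \eqref{eq:chord}, the right side is positive for $t>0$ and has a positive derivative at zero. This proves the claim. We have also shown that
\begin{equation}\label{eq:slope}
\beta\cdot\eta>\tau\,\beta\cdot\xi\qquad\text{whenever }\beta\cdot\xi\geq0.
\end{equation}

The coordinates of $\alpha$ sum to one, so \eqref{eq:UV} gives
\begin{align*}
H_\alpha(U_a)-H_\alpha(V_a)
&=c^{a-n}(1+e^{\alpha\cdot\eta})^a-(1+e^{\alpha\cdot\xi})^n\\
&=c^{a-n}\left[(1+e^{\alpha\cdot\eta})^a-(1+\Phi(\alpha\cdot\xi))^a\right].
\end{align*}
Since $1+\Phi>0$, this difference has the sign of $t$ and a positive derivative at $t=0$. After normalization, $D_{\beta,t}(U_a)-D_{\beta,t}(V_a)$ equals $t^{-1}\log[H_\alpha(U_a)/H_\alpha(V_a)]$. It is positive for $t\neq0$, and so is its limit at $t=0$.

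\emph{Infinite order.} The coordinates of $\beta$ sum to zero, so scalar weights do not matter at $t=\infty$. The difference of divergences is
\[
\max_{0\leq k\leq a}k\,\beta\cdot\eta-\max_{1\leq k\leq n}k\,\beta\cdot\xi .
\]
If $\beta\cdot\xi<0$, the first maximum is nonnegative and the second is negative. If $\beta\cdot\xi\geq0$, the difference is at least $a\,\beta\cdot\eta-n\,\beta\cdot\xi$, which is positive by \eqref{eq:slope}. Thus $U_a\gg V_a$.

\emph{Powers of the odds.} Put $k_i=\lfloor j/\sigma_i\rfloor$, and scale the vector $z_n^{k_i}/z_a^j$ so that its $i$th coordinate is one. Its $l$th coordinate is then
\[
\exp\left\{\frac{j}{\sigma_i}\bigl[\eta_l-\eta_i-\sigma_i(\xi_l-\xi_i)\bigr]+O(1)\right\}.
\]
By \eqref{eq:support}, the scaled vector tends to $e_i$ as $j\to\infty$. For all large $j$, therefore, $\one$ is a positive combination of these $d$ vectors. Multiplying by $z_a^j$ gives the required representation. If $d=2$, the slope of the polygon exceeds one, so $1<z_a(q_1)/z_a(q_2)<z_n(q_1)/z_n(q_2)$. Hence $z_a$ is a positive combination of $\one$ and $z_n$.
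\end{proof}

\begin{lemma}\label{lem:exchange}
Let $0<p<\widehat p$. There is $J\geq0$, with $J=0$ if $d=2$, for which the following holds. Let $a<n$, and let $X$ and $Y$ be assignments of equal workload, possibly empty. Suppose that $X$ has at least $J$ projects of each share $b<n$ that occurs in $\Pj_aY$. Then $\Pj_n^{aL}X\succeq\Pj_a^{nL}Y$ for all sufficiently large $L$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:polygon}, choose $J$ such that for every $b<n$ the vector $z_b^{J+1}$ is a polynomial in $z_n$ with nonnegative coefficients. Divide the experiments $X$ and $Y$ by $(q/r)^w$, where $w$ is their workload. By \eqref{eq:report}, every member of $V_a^kY$ is now a multiple of a monomial in $z_n$ and the $z_b$ whose shares occur in $\Pj_aY$. Substituting repeatedly for $z_b^{J+1}$ expresses it as a nonnegative combination of monomials in which each such $z_b$, $b<n$, has exponent at most $J$. By the assumption on $X$, a multiple of each of these monomials belongs to $U_a^{k'}X$ for large $k'$. These lists also contain multiples of $\one,z_n,\ldots,z_n^{d-1}$, which span $\mathbb R^d$ because $z_n$ has distinct coordinates. Lemma~\ref{lem:tie} gives $([\one]+U_a)^LX\succeq([\one]+V_a)^LY$ for all large $L$. Multiplying by $\pi_a^{nL}(q/r)^w$ completes the proof.
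\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
(i) Take $J$ from Lemma~\ref{lem:exchange}, and let $w_0=Jn(n-1)/2$ be the workload of the reserve. Applying that lemma with $X=Y=\Pj_b^J$ gives $L_0\geq1$ such that
\[
\Pj_n^{bL}\Pj_b^J\succeq\Pj_b^{nL+J}\qquad\text{for all }b<n\text{ and }L\geq L_0 .
\]
Put $C=nL_0+J$. An assignment with at least $C$ projects of share $b$ is thus dominated by one of the same workload with fewer than $J+n\leq C$ of them. The numbers of projects of the other unbundled shares do not change.

Let $A$ have workload $W$ and at least $M$ unbundled projects, where $M\geq(n-1)w_0$ will be fixed below. Some share $a<n$ occurs $N_a\geq M/(n-1)$ times. Reduce the count of each other unbundled share below $C$ as just described. Write $N_a=nL+j$ with $w_0\leq j<w_0+n$. We obtain
\[
\Pj_n^m\,\Pj_a^{nL}\,Y\succeq A
\]
for some $m\geq0$, where $Y$ consists of $j$ projects of share $a$ and fewer than $C$ projects of each other unbundled share. The workload $w$ of $Y$ is at least $w_0$, so $X=\B_{w,J}$ is defined and satisfies the assumption of Lemma~\ref{lem:exchange}. The pair $(a,Y)$ belongs to a finite set that does not depend on $A$ or $M$. A single threshold for $L$ therefore serves all these pairs, and $L$ exceeds it once $M$ is large enough. Then
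\[
\B_{W,J}=\Pj_n^{m+aL}X\succeq\Pj_n^m\,\Pj_a^{nL}\,Y\succeq A .
\]

For strictness, also take $M\geq w_0+n$. An assignment with $N$ projects has $nN-W$ outside tasks. This number is at most $w_0+n-1$ for $\B_{W,J}$ and at least $M$ for $A$. So $A$ has more projects, and Lemma~\ref{lem:extremes} excludes $A\succeq\B_{W,J}$.

(ii) Let $A\neq\F_W$ have workload $W$. It has fewer than $W$ projects, so $\F_W\not\succeq A$ by Lemma~\ref{lem:extremes}. Suppose that $A\succeq\F_W$. The same lemma gives $\sum_ja_j\nu(a_j)\geq W\nu(1)$. If $p>\widehat p$, Lemma~\ref{lem:nu} gives $\nu(a)<\nu(1)$ for every $a>1$, a contradiction. If $p=\widehat p$, then $\nu(a)<\nu(1)=\nu(n)$ for $1<a<n$. All shares in $A$ must then be $1$ or $n$, at least one of them is $n$, and the two sums are equal. By the equality case of Lemma~\ref{lem:extremes}, $f_n/f_1^n=e^{G_1}$ is constant on $Q$. By Lemma~\ref{lem:nu} this function takes each value at most twice, so $d\geq3$ is impossible.

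(iii) With $r=1$, the report of $\F_W$ reveals the outcome of each of the $W$ expert tasks. Grouping these outcomes yields the verdicts of any assignment.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:choice}]
There are finitely many assignments of workload $W$, so one is optimal. If it has at least $M$ unbundled projects, $\B_{W,J}$ is optimal too, and has at most $w_0+n-1<M$ of them. The remaining claims follow from part (ii) of Proposition~\ref{prop:main}, and from part (i) applied to $\F_W$ with $W\geq M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
For $q<1$, the logarithmic derivative of $1/(1-r^{n-2}q^2)$ with respect to $r$ lies in $[0,1/(1-r)]$, since $(n-2)r^{n-3}(1-r)\leq1-r^{n-2}$. On $(\ell,h)$ the left side of \eqref{eq:rstar} therefore decreases strictly to zero, and the right side increases strictly from zero. The root is unique. It exceeds $(h+\ell)/2$, where the left side is the larger.

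Write $x=q/r$. The identity $f_1^2/f_2=1-c+c(x-1)^2/f_2$ shows that $\nu(2)\geq\nu(1)$ if and only if
\begin{equation}\label{eq:base}
(x-1)^2/f_2\quad\text{is at least as large at $q=h$ as at $q=\ell$.}
\end{equation}
For $r\in(\ell,h)$ this says that $r\leq r^*$. By \eqref{eq:nu} it holds for $r\leq\ell$ and fails for $r\geq h$. So (a) is equivalent to \eqref{eq:base}. Condition (c) with $W=2$ gives $\Pj_2\succeq\Pj_1^2$, and hence $\nu(2)\geq\nu(1)$ by Lemma~\ref{lem:extremes}. Thus (c) implies (a).

Assume (a). Allow projects of share zero, which pass with probability $c$ and convey no information. If one integer vector majorizes another, the second can be reached from the first, up to order, by transfers $(a,b)\to(a-1,b+1)$ with $a\geq b+2$. This is Muirhead's lemma; see \citet[Chapter 5]{MOA2011}. For (b) it is therefore enough to show that
\[
X=\Pj_a\Pj_b\ \succeq\ Y=\Pj_{a-1}\Pj_{b+1}\qquad(0\leq b,\ b+2\leq a\leq n).
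\]
With two states, this is equivalent to $R_X(\lambda)\geq R_Y(\lambda)$ for all $\lambda>0$, where $R_X(\lambda)=\sum_{v\in X}\max\{\lambda v(\ell)-v(h),0\}$ \citep{Blackwell1953}.

Both experiments give a double success with probability $c^2x^{a+b}$. The report in which only the project of share $j$ fails has probability $c^2x^{a+b}z_j$. Its likelihood ratio of $h$ to $\ell$ decreases in $j$. Indeed $-\partial\log z_j/\partial\log q=j/f_j$, and the derivative of $j/f_j$ in $j$ has the sign of $1-cx^j(1-j\log x)$, which is at least $1-c>0$. Let $\lambda_1<\lambda_2$ be the ratios of the two single failures in $X$, so that $\lambda_1$ is the ratio of $f_a\pi_b$. The ratios of the single failures in $Y$ lie in $[\lambda_1,\lambda_2]$. In each experiment the double failure has the lowest ratio and the double success the highest.

For $\lambda\geq\lambda_2$, all reports other than the common double success enter linearly, so $R_X(\lambda)=R_Y(\lambda)$. For $\lambda\leq\lambda_1$, only the double failures can contribute. Their difference is
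\[
\Delta=f_{a-1}f_{b+1}-f_af_b=\pi_b\,(x-1)(x^{a-b-1}-1)\geq0,
\]
and
\[
\frac{\Delta}{f_a\pi_b}=\frac{(x-1)^2}{f_2}\cdot(1+x+\cdots+x^{a-b-2})\cdot\frac{f_2}{f_a}.
\]
Each factor is nonnegative and at least as large at $h$ as at $\ell$. For the first this is \eqref{eq:base}, and the second is nondecreasing in $x$. The third is at most one for $x\leq1$. For $x\geq1$ it is at least one and nondecreasing, because its elasticity is $a\pi_a/f_a-2\pi_2/f_2\geq0$. Since $h>r$, the comparison holds for this factor as well. Hence $\Delta(h)\geq\lambda_1\Delta(\ell)\geq\lambda\Delta(\ell)$, which gives $R_X(\lambda)\geq R_Y(\lambda)$ for $\lambda\leq\lambda_1$. On $[\lambda_1,\lambda_2]$ the function $R_X$ is affine and $R_Y$ is convex, so the inequality extends from the endpoints. This proves (b).

Finally assume (b). We prove (c) by induction on $W$, the case $W=0$ being trivial. Suppose that a plan starts with share $a$. After either verdict, its continuation can be simulated from $\B_{W-a,0}$. The plan is thus dominated by the assignment $\Pj_a\B_{W-a,0}$, which is dominated by $\B_{W,0}$ by (b). If the plan randomizes its first share, the garbling makes the same draw first.
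\end{proof}

\end{document}
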